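# Expected Shortfall Regression Is Equivalent to Learning the Conditional Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear expected shortfall (ES) regression models the tail mean of a response and leaves its conditional quantile unspecified. Existing estimators nevertheless fit that quantile, or the conditional distribution around it. We show that no method valid for every covariate distribution can avoid this task. First, for an arbitrary class of quantile functions containing the constants, any algorithm that estimates the ES coefficients with error $\varepsilon$ can be converted into one that learns the whole quantile function with mean squared error $O(\varepsilon)$. The conversion treats the algorithm as a black box and has polynomial overhead. Second, for every convex class, with conditional densities bounded above and below, the minimax error of ES regression equals $n^{-1/2}$ plus the minimax squared error for the quantile, up to logarithmic factors. The familiar $n^{-1/4}$ condition on initial estimators is therefore essentially necessary. An example shows that the first result needs its polynomial overhead and the second needs convexity.

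## 1 Introduction

The expected shortfall (ES) of a continuous random variable $Y$ at level $\tau\in(0,1)$ is its mean beyond the $\tau$-th quantile. For a density $f$, put

$$Z_a(y)=a+\frac{(y-a)_+}{1-\tau},\qquad \ell_f(a)=\int Z_a(y)f(y)\,dy. \tag{1}$$

By Rockafellar and Uryasev (2000), the quantile and the ES of $f$ are

$$q(f)=\arg\min_a\ell_f(a),\qquad v(f)=\min_a\ell_f(a). \tag{2}$$

The ES is the risk measure behind current bank capital rules. It is also used to compare populations that differ mainly in their tails.

Given covariates $X$, let $f_x$ be the conditional density of $Y$, and write $q(x)=q(f_x)$ and $v(x)=v(f_x)$. The linear ES regression model is

$$v(x)=w(x)^T\beta, \tag{3}$$

where $w(x)$ is a known vector of regressors. The analogous models for the mean and the quantile are fitted by convex programs that learn nothing else about $f_x$. The ES is not elicitable (Gneiting, 2011), which rules out one construction of this kind but does not rule out others.

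Existing methods fall into two groups. The first adds a parametric model for $q$ (Dimitriadis and Bayer, 2019; Barendse, 2020; He, Tan and Zhou, 2023). The second starts from nonparametric estimators (Olma, 2021; Chetverikov, Liu and Tsyvinski, 2022).

The superquantile regression of Rockafellar, Royset and Miranda (2014) needs neither, but Li, Zhang and He (2026) show that it does not estimate $\beta$ in general. Their corrected method, i-Rock, needs no quantile model. It does need initial estimators with error $o(n^{-1/4})$, and they single out the reliance on initial estimators as its major challenge. We ask whether some other method could estimate $\beta$ in cases where $q$ cannot be learned.

Such methods exist for other parameters. Quadratic functionals can be estimated at rate $n^{-1/2}$ when the nuisance function is not estimable at rate $n^{-1/4}$ (Bickel and Ritov, 1988; Robins et al., 2008). A residual variance can be estimated with too few data to learn the regression (Kong and Valiant, 2018). The lower bounds of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) show that first-order debiasing is optimal when only the accuracy of a pilot estimator is known. They do not constrain methods that exploit the structure of a given class.

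Our results apply class by class.

1. We convert any ES regression algorithm into a quantile learner of matching accuracy, with polynomial overhead. Consistent estimation, and polynomial-time estimation, are thus possible for exactly the same classes in the two problems.
2. For every convex class, we determine the minimax rate of ES regression up to logarithmic factors. It is attained by the two-step method with a minimax quantile learner.
3. We give a nonconvex class for which ES regression needs only the square root of the sample size needed to learn the quantile.

Section 2 formulates the two problems. Sections 3 and 4 treat arbitrary and convex classes, respectively, and Section 5 discusses limitations. Proofs are in the Supplement.

## 2 Two estimation problems

Fix $\tau$ and let $I=[1/4,1/2]$. The data are independent copies of $(X,Y)\sim P$, where $X$ takes values in a measurable space $\mathcal X$. Write $W=w(X)$. The following conditions are required for $P_X$-almost every $x$.

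**Condition X.** The map $w$ takes values in $\{1\}\times[-1,1]^p$, with $p\ge0$. Model (3) holds with $\|\beta\|_1\le B$, where $B\ge1$ is known. The distribution of $X$ is arbitrary.

**Condition Y$(\kappa,L)$.** The density $f_x$ is supported on $[0,1]$, where it satisfies $1/\kappa\le f_x\le\kappa$ and is $L$-Lipschitz. Here $L\in[1,\infty]$, and $L=\infty$ imposes no smoothness.

**Condition Q.** The function $q$ belongs to a class $\mathcal Q$ of measurable maps $\mathcal X\to I$ that contains all constants in $I$.

For a given $\mathcal Q$, let $\mathcal P(\kappa,L)$ be the set of such distributions. The interval $I$ is chosen for convenience. The cases $L=\infty$ and $L<\infty$ parallel Conditions G-Y1 and G-Y1′ of Li, Zhang and He (2026).

We measure the errors of a vector $b$ and a function $g:\mathcal X\to[0,1]$ by

$$d_P(b)=\|E(WW^T)(b-\beta)\|_\infty,\qquad \Delta_P(g)=E\{\ell_{f_X}(g(X))-v(X)\}.$$

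For fixed $p$ and a well-conditioned Gram matrix, $d_P(b)$ is equivalent to $\|b-\beta\|$. The quantity $(1-\tau)\Delta_P(g)$ is the excess check loss of $g$. If $F$ is the distribution function of $f$, then $\ell_f'=(F-\tau)/(1-\tau)$. With $\|\cdot\|$ denoting the $L_2(P_X)$ norm, it follows that

$$\frac{\|g-q\|^2}{2\kappa(1-\tau)}\le\Delta_P(g)\le\frac{\kappa\|g-q\|^2}{2(1-\tau)}. \tag{4}$$

It is well known that learning $q$ suffices for ES regression. We record a version valid for every design, which combines the two-step method with the criterion of Candès and Tao (2007).

**Proposition 1.** *Given $g:\mathcal X\to[0,1]$, let $\hat\beta$ solve the linear program*

$$\min_{\|b\|_1\le B}\Big\|\frac1n\sum_{i=1}^nW_i\{Z_{g(X_i)}(Y_i)-W_i^Tb\}\Big\|_\infty .$$

*Then $E\,d_P(\hat\beta)\le2\Delta_P(g)+C_\tau B\sqrt{\log(p+2)/n}$.*

Our converse starts from an identity. By (2), the ES of $Y$ given $X\in S$ exceeds $E\{v(X)\mid X\in S\}$ by exactly

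$$\min_aE\{\ell_{f_X}(a)-v(X)\mid X\in S\}. \tag{5}$$

Applied to the residuals $Y-W^T\beta$, this explains the failure of superquantile regression. That method sets the pooled ES of the residuals to zero, whereas (3) sets their conditional ES to zero. The identity also shows that an accurate ES regression algorithm can detect whether $q$ varies within $S$. The next section turns this detection into learning.

## 3 The equivalence for arbitrary quantile classes

An *ES regression algorithm* $\mathcal A$ is a measurable map from $n$ observations and a random seed to $\{b:\|b\|_1\le B\}$. It is *$\varepsilon$-accurate* on a family of distributions if $d_P(\mathcal A)\le\varepsilon$ with probability at least $3/4$ for every $P$ in the family.

### 3.1 The main result

**Theorem 3.1.** *Let $\mathcal A$ be $\varepsilon$-accurate on $\mathcal P(2\kappa,2L)$, and let $\eta,\alpha\in(0,1)$. For every $P\in\mathcal P(\kappa,L)$, Algorithm 1 below returns a function $\hat q$ such that, with probability at least $1-\alpha$,*

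$$\Delta_P(\hat q)\le2\varepsilon+\eta,\qquad\text{and hence}\qquad\|\hat q-q\|^2\le2\kappa(1-\tau)(2\varepsilon+\eta).$$

*Algorithm 1 does not use $\mathcal Q$. The numbers of observations, calls to $\mathcal A$ and other operations needed to fit $\hat q$ and evaluate it at a point are bounded by a polynomial in $(n,p,B,1/\eta,\log(1/\alpha))$. The polynomial depends only on $(\tau,\kappa,L)$.*

The operations counted are real arithmetic, uniform random draws, evaluations of $w$, and projections onto one fixed polytope. Each projection is a convex quadratic program of polynomial size.

The algorithm maintains a simulated conditional density and uses $\mathcal A$ to find its errors. It has four ingredients, whose tuning constants are given in Appendix C.

*A scalar statistic.* Put $N=n+n_1$ and $\varepsilon'=\varepsilon+\eta/8$. For observations $z_i=(X_i,Y_i)$, let

$$\hat\mu(z_1,\dots,z_N)=\frac1{n_1}\sum_{i=n+1}^NW_i^T\mathcal A(z_1,\dots,z_n).$$

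This estimates $\mu_P=E\,v(X)$.

*A simulator.* Divide $[0,1]$ into $K$ equal bins, with $K$ a multiple of 4. Let $\mathcal C$ be the polytope of densities $g$ that are constant on bins, take values in $[1/\kappa,\kappa]$, change by at most $L/K$ between adjacent bins, and satisfy

$$\int_0^{1/4}g\le\tau\le\int_0^{1/2}g.$$

A simulator assigns a density $g_x\in\mathcal C$ to each $x$.

*Strata.* Round $q(g_x)$ and $v(g_x)$ down to multiples of $1/K$. The level sets of the rounded pair form at most $K^2$ strata $S$, with labels $(q_S,v_S)$. Set $\hat q(x)=q_S$ for $x\in S$.

*Tests.* A test is a function $T:\mathcal X\times[0,1]\to[0,1]$ that is constant in $y$ on each bin. Let $T_0(x,\cdot)$ be the binwise average of $y\mapsto(y-\hat q(x))_+$.

A *hybrid test* for $S$ is built from $N$ observations $z_j$ in $S$. Let $z_j'=(X_j,Y_j')$, where $Y_j'$ is drawn from $g_{X_j}$. Draw a seed for $\mathcal A$, a uniform index $i\in\{1,\dots,N\}$ and a uniform $u\in(0,1)$. Let $y_u$ be the point at relative position $u$ in the bin of $y$, and define

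$$T(x,y)=\mathbf 1\{x\in S\}\,\mathbf 1\{\hat\mu(z_1,\dots,z_{i-1},(x,y_u),z'_{i+1},\dots,z'_N)<v_S-\varepsilon'\}. \tag{6}$$

**Algorithm 1.** Replace every observed response by a uniform draw from its bin. Start with all $g_x$ equal to a fixed element of $\mathcal C$. Repeat the following steps at most $t_{\max}$ times, then return the current $\hat q$.

1. Draw $n_2$ new observations. For each stratum containing at least $JN$ of them, build $J$ independent hybrid tests from disjoint groups. Add $T_0$ to this list.
2. For each test on the list, average $T(X,Y)-\int T(X,y)g_X(y)\,dy$ over $n_3$ new observations.
3. If all averages are below $2\gamma$, stop. Otherwise take a test $T$ whose average is at least $2\gamma$. Replace each $g_x$ by the $L_2[0,1]$ projection of $g_x+\gamma T(x,\cdot)$ onto $\mathcal C$.

The hybrid argument goes back to Yao (1982). The updates follow Trevisan, Tulsiani and Vadhan (2009), Hébert-Johnson et al. (2018) and Dwork et al. (2021). Stratifying on a property together with its Bayes risk appears in Noarov and Roth (2023).

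The closest results are the equivalences between learning and refutation for binary labels. Vadhan (2017) assumes noiseless labels, and Kothari and Livni (2018) require a tester that works for arbitrary label distributions. Here the response is continuous and noisy, and $\mathcal A$ has no guarantee outside the model.

One could try to make $Y$ look independent of $X$ within each stratum, as in Casacuberta, Dwork and Vadhan (2024). The size of that partition is exponential in the number of bins, and we need $K$ of order $n$. Two labels suffice for us because any law with constant quantile and constant ES lies in the model, however heterogeneous it is otherwise.

### 3.2 Consequences

Combining Theorem 3.1 with Proposition 1 and (4) gives the following.

**Corollary 1.** *Let $\mathcal Q$ be any class as in Condition Q.*

*(a) A uniformly consistent estimator of $\beta$, in $d_P$, exists on every $\mathcal P(\kappa,\infty)$ if and only if a uniformly consistent estimator of $q$, in $L_2(P_X)$, exists on every $\mathcal P(\kappa,\infty)$.*

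*(b) Consider a sequence of problems indexed by a size $s$, with $p$ and $B$ polynomial in $s$. Then (a) remains true if both estimators must reach error $\varepsilon$ with probability $0.9$ in time polynomial in $s$ and $1/\varepsilon$.*

*Both statements also hold for the families $\mathcal P(\kappa,L)$ with $\kappa,L<\infty$.*

By part (b), an efficiently solvable optimization formulation of ES regression exists only for classes in which the quantile is efficiently learnable. This restriction matters even for simple classes.

**Case 3.1.** Take $p$ covariates in $\{-1,1\}$ as the regressors. Let $\mathcal Q$ consist of the constants and the functions $3/8+\chi(x)/8$, where $\chi$ is a product of some of the covariates. The quantile thus contains one unknown interaction. For fixed $B$, exhaustive search and Proposition 1 estimate $\beta$ with error $O(\sqrt{\log(p+2)/n}+p/n)$.

For large enough $\kappa$ and $L$, however, a polynomial-time algorithm with small constant error would distinguish noisy parities from random labels. This is widely believed to be impossible (Blum et al., 1993). The direct argument in Appendix C.2 uses only the uniform design, for which $E(WW^T)$ is the identity.

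## 4 Minimax rates for convex quantile classes

A polynomial loss in sample size is too coarse to decide when root-$n$ estimation is possible. For convex classes we reduce the loss to a logarithmic factor. Define

$$R_n^{ES}=\inf_{\hat\beta}\sup_{P\in\mathcal P(\kappa,L)}E\,d_P(\hat\beta),\qquad R_n^{Q}=\inf_{\hat q}\sup_{P\in\mathcal P(\kappa,L)}E\|\hat q-q\|^2,$$

where the estimators use $n$ observations.

Points $x_1,\dots,x_M$ are *$\delta$-shattered* if there are levels $s_1,\dots,s_M$ such that, for each sign vector $\sigma$, some $g_\sigma\in\mathcal Q$ satisfies $\sigma_j\{g_\sigma(x_j)-s_j\}\ge\delta$ for all $j$. Let $\mathrm{fat}(\delta)$ be the supremum of such $M$, and put

$$\delta_n=\sup\{\delta>0:\mathrm{fat}(\delta)\log^2n\ge n\delta^2\}.$$

For measurability, assume that every member of $\mathcal Q$ is a pointwise limit of members of a countable subclass $\mathcal Q_0$.

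### 4.1 The rate equivalence

**Theorem 4.1.** *There are constants $\kappa_0,L_0$ depending only on $\tau$ such that the following holds. Let $\mathcal Q$ be convex, $\kappa\ge\kappa_0$, $n\ge2$ and $\log n\le\sqrt n/8$. Then $R_n^Q\le C\delta_n^2$. If $L=\infty$, then*

$$c\Big(\frac1{\sqrt n}+\frac{R_n^Q}{\log^3n}\Big)\le R_{2n}^{ES}\le C\Big(B\sqrt{\frac{\log(p+2)}n}+R_n^Q\Big), \tag{7}$$

*and (7) also holds with $\delta_n^2$ in place of $R_n^Q$.*

*If $L_0\le L<\infty$, the upper bound remains true and $R_{2n}^{ES}\ge c(R_n^Q/\log^3n)^{3/2}$. The constants $c,C>0$ depend only on $(\tau,\kappa)$.*

Since the constants do not depend on $\mathcal Q$, the class may change with $n$. For fixed $p$ and $B$ and $L=\infty$, root-$n$ ES regression is possible if $q$ can be learned at rate $n^{-1/4}$. It is possible only if $q$ can be learned at rate $n^{-1/4}\log^{3/2}n$. No convex assumption on $q$ allows higher-order debiasing to improve on the two-step method by more than logarithmic factors.

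For example, if $\mathrm{fat}(\delta)\asymp\delta^{-\nu}$, the minimax rate is $n^{-\min\{1/2,\,2/(2+\nu)\}}$ up to logarithms. For a discrete covariate with $M$ values and an unrestricted quantile, the root-$n$ boundary is $M\approx\sqrt n$ up to logarithms.

The lower bound uses densities whose quantile moves along a lattice while their ES depends only on the parity of the lattice point. Even and odd points can be mixed to have the same moments up to a high order. Moment matching for nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). The lattice construction makes every distribution in both mixtures satisfy (3) exactly.

### 4.2 The role of convexity

**Proposition 2.** *Let $\mathcal X=\{1,\dots,M\}$, $p=0$, $\kappa\ge\kappa_0$ and $L\ge L_0$. Let $\mathcal Q$ consist of the constants in $I$ and all functions into $\{1/4,1/2\}$. Then*

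$$R_n^{ES}\le C_\tau(\sqrt M/n)^{1/4}\ \text{ for all }n,\qquad R_n^Q\ge1/128\ \text{ for }n\le M/2.$$

Thus (7) can fail without convexity. The example also shows that any conversion valid for all classes must, in the worst case, at least square the sample size.

## 5 Conclusions and discussions

The linear ES model does not mention the conditional quantile, but fitting it is as hard as learning that quantile. This holds up to polynomial factors for every class, in both data and computation. For convex classes and bounded densities, the statistical rates match up to logarithms. The difficulty that Li, Zhang and He (2026) attribute to initial estimation therefore belongs to the problem itself.

The results have three limitations.

First, both theorems concern guarantees for every design. Some such requirement is unavoidable in a statement about all classes. For instance, if $p=0$ and every member of $\mathcal Q$ is constant on a known set of probability $1/2$, then $\beta$ can be estimated from that set alone. We do not characterize the rate for a single fixed design.

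Second, the polynomial in Theorem 3.1 has high degree, and Algorithm 1 is not intended for practice.

Third, the bounds of Theorem 4.1 do not match for Lipschitz densities. In that case we show that root-$n$ ES regression requires a quantile rate of $n^{-1/6}$ up to logarithms, while $n^{-1/4}$ suffices.

---

# Supplement to "Expected Shortfall Regression Is Equivalent to Learning the Conditional Quantile"

## A Some technical lemmas

On $[0,1]^2$, the function $Z_a(y)$ takes values in $[0,1/(1-\tau)]$ and is $1/(1-\tau)$-Lipschitz in each argument. Fix smooth densities $\psi_1,\psi_2,\psi_3$ supported in $(0,1/4)$, $(1/2,3/4)$ and $(3/4,1)$, with means $1/8$, $5/8$ and $7/8$.

**Lemma A.1.** *For each affine function $\lambda$, there is a linear combination $\phi[\lambda]$ of $\psi_1-\psi_2$ and $\psi_3-\psi_2$ such that*

$$\int\phi[\lambda]=0,\qquad \ell_{f+\phi[\lambda]}=\ell_f+\lambda\quad\text{on }I.$$

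*Its coefficients are linear in $\lambda$ and bounded by $C\sup_I|\lambda|$.*

*Proof.* For $a\in I$,

$$\int Z_a(\psi_1-\psi_2)=\frac{a-5/8}{1-\tau},\qquad\int Z_a(\psi_3-\psi_2)=\frac1{4(1-\tau)}.$$

These two functions form a basis of the affine functions. ∎

**Lemma A.2.** *There are $K_0,C_1$ depending only on $(\tau,\kappa,L)$ with the following property. Suppose that $K\ge K_0$, $g\in\mathcal C$, $a\in I$, $|a-q(g)|\le1/K$ and $|b-v(g)|\le1/K$. Then there is a density $g'$ satisfying Condition Y$(2\kappa,2L)$ with*

$$q(g')=a,\qquad v(g')=b,\qquad\|g'-g\|_1\le C_1/K.$$

*It depends continuously on $(g,a,b)$.*

*Proof.* If $L=\infty$, put $\tilde g=g$. Otherwise let $\tilde g$ interpolate $g$ linearly between bin midpoints and equal $g$ on the two outer half bins. By the trapezoidal rule, $\tilde g$ integrates to one. It satisfies Condition Y$(\kappa,L)$, and $\|\tilde g-g\|_\infty\le L/K$.

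In both cases $|\ell_{\tilde g}'(a)|$ and $|\ell_{\tilde g}(a)-b|$ are at most $C/K$, because $\ell_g'(q(g))=0$ and $\ell_g(q(g))=v(g)$. Define

$$\lambda(t)=b-\ell_{\tilde g}(a)-\ell_{\tilde g}'(a)(t-a),\qquad g'=\tilde g+\phi[\lambda].$$

The supremum norm and Lipschitz constant of $\phi[\lambda]$ are at most $C/K$. Hence $g'$ satisfies Condition Y$(2\kappa,2L)$ for large $K$. By Lemma A.1, $\ell_{g'}'(a)=0$ and $\ell_{g'}(a)=b$. Now apply (2). ∎

**Lemma A.3.** *There are positive constants $c_0,\kappa_0,L_0,C_2$ depending only on $\tau$ with the following property. Let $1/h$ be a positive integer and $\rho\in[0,1/2]$. Then there are densities*

$$f_\theta=u_0+\theta u_1+\theta^2u_2,\qquad\theta\in I,$$

*such that $2/\kappa_0\le f_\theta\le\kappa_0/2$, the functions $u_1,u_2$ have integral zero and are bounded by $C_2$, and*

$$\ell_{f_\theta}(a)=\frac34+\frac{c_0}{1-\tau}\Big\{\frac{(a-\theta)^2}2-\frac{\rho h^2}{\pi^2}\cos\frac{\pi a}h\Big\},\qquad a\in I. \tag{A.1}$$

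*If $\rho\le h$, each $f_\theta$ is $L_0$-Lipschitz. For an integer $j$ with $jh\in I$,*

$$q(f_{jh})=jh,\qquad v(f_{jh})=\tfrac34-(-1)^j\omega,\qquad\omega=\frac{c_0\rho h^2}{\pi^2(1-\tau)}\le\tfrac14. \tag{A.2}$$

*If $\rho=0$, then $q(f_\theta)=\theta$ and $v(f_\theta)=3/4$ for every $\theta\in I$.*

*Proof.* The density $\psi=\tau\psi_1+(1-\tau)(\psi_2+\psi_3)/2$ has $\ell_\psi=3/4$ on $I$. The function $\zeta(y)=1+\rho\cos(\pi y/h)$ is a density on $[0,1]$. Put $f^0=(1-c_0)\psi+c_0\zeta$.

On $I$, both $\ell_{f^0}$ and the right side of (A.1) have second derivative $c_0\zeta/(1-\tau)$ and lie within $C_\tau c_0$ of $3/4$. Let $\lambda_\theta$ be the right side of (A.1) minus $\ell_{f^0}$. Then $\lambda_\theta$ is affine in $a$, quadratic in $\theta$, and bounded by $2C_\tau c_0$ on $I$.

Set $f_\theta=f^0+\phi[\lambda_\theta]$. For small $c_0$, the coefficient of each $\psi_i$ stays nonnegative, so $f_\theta\ge c_0/2$. Lemma A.1 gives (A.1) and the remaining bounds; for the Lipschitz bound, note that $|\zeta'|\le\pi$ when $\rho\le h$.

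Finally, the derivative of (A.1) vanishes at $a=\theta$ if $\theta/h$ is an integer or if $\rho=0$. The formulas for $q$ and $v$ follow from (2). ∎

## B Proof of Proposition 1

Let $m(b)=E[W\{Z_{g(X)}(Y)-W^Tb\}]$, and let $m_n(b)$ be its sample version. Since $\ell_{f_x}(g(x))\ge v(x)$ and $\|W\|_\infty\le1$,

$$\|m(b)-E(WW^T)(\beta-b)\|_\infty\le\Delta_P(g).$$

Put $\xi=\sup_{\|b\|_1\le B}\|m_n(b)-m(b)\|_\infty$. Applying Hoeffding's inequality to the entries of $WZ_{g(X)}(Y)$ and $WW^T$ gives $E\xi\le C_\tau B\sqrt{\log(p+2)/n}$. The result follows from

$$d_P(\hat\beta)\le\|m_n(\hat\beta)\|_\infty+\xi+\Delta_P(g)\le\|m_n(\beta)\|_\infty+\xi+\Delta_P(g)\le2\xi+2\Delta_P(g).\qquad∎$$

## C Proof of the results in Section 3

### C.1 Proof of Theorem 3.1

Take $n_1=\lceil768B^2/\eta^2\rceil$. Let $K$ be the smallest multiple of 4 satisfying

$$K\ge\max\Big\{K_0,\ 24C_1N,\ \frac{16}{(1-\tau)\eta}\Big\}.$$

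The remaining constants are

$$\pi_0=\frac\eta{4K^2},\qquad\gamma=\frac{\pi_0}{24N},\qquad t_{\max}=\Big\lceil\frac{2\kappa}{\gamma^2}\Big\rceil+1,\qquad J=\Big\lceil8N\log\frac{3t_{\max}}\alpha\Big\rceil,$$

$$n_2=\Big\lceil\frac{2JN}{\pi_0}\Big\rceil,\qquad n_3=\Big\lceil\frac2{\gamma^2}\log\frac{6t_{\max}(K^2J+1)}\alpha\Big\rceil.$$

Let $P^*$ be the law of an observation after its response is redrawn within its bin. Its conditional density $f_x^*$ is the binwise average of $f_x$, so $f_x^*\in\mathcal C$. The response moves by at most $1/K$, and therefore

$$|q(f_x^*)-q(x)|\le\frac1K,\qquad|v(f_x^*)-v(x)|\le\frac1K,\qquad|\ell_{f_x^*}-\ell_{f_x}|\le\frac1{K(1-\tau)}. \tag{C.1}$$

For the current simulator, define the advantage of a test by

$$\mathrm{adv}(T)=E\int T(X,y)\{f_X^*(y)-g_X(y)\}\,dy.$$

Write $\mu_S=E\{v(X)\mid X\in S\}$. Call a stratum *bad* if $P_X(S)\ge\pi_0$ and $v_S-\mu_S>2\varepsilon'$.

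**Step 1: Accuracy of $\hat\mu$.** Let $P'\in\mathcal P(2\kappa,2L)$. Under $P'$, the first coordinate of $E(WW^T)(b-\beta)$ is $E(W)^Tb-\mu_{P'}$. Since $|W^Tb|\le B$, Chebyshev's inequality shows that $\hat\mu$ is within $\eta/8$ of $E(W)^T\mathcal A$ with probability at least $11/12$. Hence

$$\Pr{}_{P'}(|\hat\mu-\mu_{P'}|\le\varepsilon')\ge2/3. \tag{C.2}$$

**Step 2: If no stratum is bad and $\mathrm{adv}(T_0)<3\gamma$, then $\hat q$ is accurate.** Since $f_x^*$ and $g_x$ are constant on bins,

$$\mathrm{adv}(T_0)=(1-\tau)E\{\ell_{f_X^*}(\hat q(X))-\ell_{g_X}(\hat q(X))\}.$$

For $x\in S$, the rounding gives $\ell_{g_x}(q_S)\le v_S+2/\{K(1-\tau)\}$. Together with (C.1), this yields

$$\Delta_P(\hat q)\le\sum_SP_X(S)(v_S-\mu_S)+\frac{3\gamma+3/K}{1-\tau}.$$

Strata of probability less than $\pi_0$ contribute at most $K^2\pi_0=\eta/4$ to the sum. The others contribute at most $2\varepsilon'=2\varepsilon+\eta/4$. The last term is at most $\eta/4$, because $3\gamma\le1/K$. Thus $\Delta_P(\hat q)\le2\varepsilon+\eta$.

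**Step 3: On a bad stratum, $\hat\mu$ separates real from simulated data.** Fix a bad stratum $S$. Let $P_1$ and $P_0$ both have design $P_X(\cdot\mid S)$, with conditional densities $f_x^*$ and $g_x$, respectively. Neither need lie in the model, so we adjust both by Lemma A.2.

For $P_1$, use the targets $(a,b)=(q(x),v(x))$, which (C.1) permits. The adjusted law has quantile function $q$ and ES function $w^T\beta$. It belongs to $\mathcal P(2\kappa,2L)$, and its value of $\mu$ is $\mu_S$.

For $P_0$, use the targets $(a,b)=(q_S,v_S)$. The adjusted law has the constant quantile $q_S\in I$ and the coefficient vector $(v_S,0,\dots,0)^T$. It also belongs to $\mathcal P(2\kappa,2L)$, and its value of $\mu$ is $v_S$.

Each adjustment changes the law of $N$ observations by at most $NC_1/K\le1/24$ in total variation. Since $\mu_S+\varepsilon'<v_S-\varepsilon'$, inequality (C.2) gives

$$P_1^{\otimes N}(\hat\mu<v_S-\varepsilon')-P_0^{\otimes N}(\hat\mu<v_S-\varepsilon')\ge\tfrac23-\tfrac13-\tfrac1{12}=\tfrac14. \tag{C.3}$$

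**Step 4: A bad stratum yields a useful test.** Let $H_i$ be the probability that $\hat\mu<v_S-\varepsilon'$ when its first $i$ arguments are drawn from $P_1$ and the rest from $P_0$, independently. If $Y$ has a density that is constant on bins and $u$ is uniform, then $Y_u$ has the same density. Consequently, the random test (6) satisfies

$$E\{\mathrm{adv}(T)\mid i\}=P_X(S)(H_i-H_{i-1}).$$

Averaging over $i$ and using (C.3), the variable $\mathrm{adv}(T)/P_X(S)$ has mean at least $1/(4N)$. It is at most one, so it is at least $1/(8N)$ with probability at least $1/(8N)$. On that event,

$$\mathrm{adv}(T)\ge\pi_0/(8N)=3\gamma.$$

**Step 5: Failure probability of a round.** Condition on all previous rounds, and fix a bad stratum $S$ if there is one. The round *fails* if any of the following occurs.

- Fewer than $JN$ of the $n_2$ observations lie in $S$. Chernoff's bound gives probability at most $e^{-JN/4}$.
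- The $J$ tests for $S$ are built, but none has advantage at least $3\gamma$. Given the stratum memberships, the observations in $S$ are independent draws from $P_1$. Step 4 therefore gives probability at most $e^{-J/(8N)}$.
- For one of the at most $K^2J+1$ tests, the computed average differs from the advantage by more than $\gamma$. The summands lie in $[-1,1]$, so Hoeffding's inequality gives probability at most $2(K^2J+1)e^{-n_3\gamma^2/2}$.

Each bound is at most $\alpha/(3t_{\max})$. Hence no round fails, with probability at least $1-\alpha$.

**Step 6: Termination.** Suppose no round fails. Let $\Phi=E\int(g_X-f_X^*)^2$, which is at most $2\kappa$. Every update uses a test with advantage at least $\gamma$. Projection onto $\mathcal C$ does not increase the distance to $f_x^*\in\mathcal C$, so the new value of $\Phi$ is at most

$$\Phi-2\gamma\,\mathrm{adv}(T)+\gamma^2\le\Phi-\gamma^2.$$

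There are thus fewer than $t_{\max}$ updates, and the stopping rule is reached. At that time every listed test has advantage below $3\gamma$. Since the round did not fail, no stratum is bad. Step 2 now gives the stated accuracy.

**Step 7: Cost.** Store the simulator as the list of tests used in its updates. A hybrid test is stored through its stratum label, its fixed observations, $i$, $u$ and the seed. To evaluate $g_x$, replay the updates at $x$ in order. Each update needs the current stratum label of $x$, at most $K$ calls to $\mathcal A$, and one projection.

One evaluation therefore needs at most $Kt_{\max}$ calls. The algorithm uses at most $t_{\max}(n_2+n_3)$ observations. At each of them it evaluates the simulator once and at most $K^2J+1$ tests on $K$ bins. All these quantities are polynomial as claimed. ∎

### C.2 Details of Case 3.1

For the statistical bound, apply (D.3) below to the $2^p$ functions $3/8+\chi/8$ together with a grid of constants of mesh $1/n$. Then use Proposition 1.

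For hardness, take $\kappa\ge\kappa_0$ and $L\ge L_0$. Let $f_\pm=f_{3/8\pm1/8}$ be the densities of Lemma A.3 with $\rho=0$. Put $\nu=1/(1+\kappa_0^2)$ and

$$g_\pm=\frac{(1-\nu)f_\pm-\nu f_\mp}{1-2\nu}.$$

These are densities, and $(1-\nu)g_\pm+\nu g_\mp=f_\pm$. Given a uniform covariate vector and a label $s\in\{-1,1\}$, draw $Y$ from $g_s$.

If the label is $\chi(X)$ flipped with probability $\nu$, the quantile is $3/8+\chi/8$ and the ES is $3/4$. If the label is uniform and independent of $X$, the conditional density is $(f_++f_-)/2$. By (A.1), its quantile is $3/8$ and its ES is $3/4+c_0/\{128(1-\tau)\}$.

Both laws lie in the model. An estimate of the intercept with error below $c_0/\{256(1-\tau)\}$ distinguishes them. ∎

## D Proof of the results in Section 4

In this appendix, $c$ and $C$ depend only on $(\tau,\kappa)$.

### D.1 A lower bound for ES regression

**Proposition 3.** *Let $\mathcal Q$ be convex, $\kappa\ge\kappa_0$, $n\ge2$ and $1\le M\le\min\{n,\mathrm{fat}(\delta)\}$. Put*

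$$t=\min\Big\{\frac{\delta^2}{\log^2n},\frac M{n\log n}\Big\}.$$

*Then $R_n^{ES}\ge ct$ if $L=\infty$, and $R_n^{ES}\ge ct^{3/2}$ if $L_0\le L<\infty$.*

*Proof.* **Step 1: A cube inside $\mathcal Q$.** Take $\delta$-shattered points $x_1,\dots,x_M$ with levels $s_j$. For every $u\in\mathbb R^M$,

$$\max_\sigma\sum_ju_j\{g_\sigma(x_j)-s_j\}\ge\delta\|u\|_1.$$

By the separating hyperplane theorem, the convex hull of the vectors $(g_\sigma(x_j))_{j\le M}$ contains $\prod_j[s_j-\delta,s_j+\delta]$. Each point of this cube is therefore the restriction of a member of $\mathcal Q$. Each of its sides lies in $I$, so $\delta\le1/8$.

**Step 2: Two priors.** Let $k=\lceil\log_2(4n)\rceil$ and $C_3=9C_2^2\kappa_0$. Let $h$ be the largest reciprocal of an integer such that

$$h\le\min\Big\{\frac\delta k,\sqrt{\frac M{6C_3nk}}\Big\}.$$

Then $h^2\ge ct$. Apply Lemma A.3 with $\rho=1/2$ if $L=\infty$, and with $\rho=h$ otherwise. Since $(k+1)h\le2\delta$, there are integers $a_j$ with $[ha_j,h(a_j+k)]\subset[s_j-\delta,s_j+\delta]$.

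For $e\in\{0,1\}$, the prior $\Pi_e$ draws $\theta_1,\dots,\theta_M$ independently with

$$\Pr\{\theta_j=h(a_j+i)\}=2^{1-k}\binom ki,\qquad0\le i\le k,\quad a_j+i\equiv e\pmod 2.$$

Let $X$ be uniform on the $M$ points, and let $Y$ given $X=x_j$ have density $f_{\theta_j}$. By Step 1 and (A.2), every such law lies in the model. Under $\Pi_e$, its ES is the constant $\mu_e=3/4-(-1)^e\omega$.

**Step 3: Distance at one design point.** Suppose that $m$ observations fall at $x_j$. The two mixture densities of their responses differ by

$$\pm2^{1-k}\sum_{i=0}^k(-1)^i\binom kif_{h(a_j+i)}^{\otimes m}.$$

A $k$-th difference with step $h$ is an integral of the $k$-th derivative over $[0,h]^k$. The total variation distance is therefore at most

$$2^{-k}h^k\sup_{\theta\in I}\|\partial_\theta^kf_\theta^{\otimes m}\|_1. \tag{D.1}$$

Extend the polynomial $\theta\mapsto f_\theta$ to complex arguments. For $\theta\in I$ and $|z|=r\le1$, the difference $f_{\theta+z}-f_\theta$ has integral zero and is bounded by $3C_2r$. The Cauchy–Schwarz inequality gives

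$$\int|f_{\theta+z}|\le\Big(1+\int\frac{|f_{\theta+z}-f_\theta|^2}{f_\theta}\Big)^{1/2}\le1+C_3r^2.$$

By Cauchy's integral formula,

$$\|\partial_\theta^kf_\theta^{\otimes m}\|_1\le k!\,r^{-k}(1+C_3r^2)^m.$$

Take $r=2kh\le1/4$ and use $k!\le k^k$. Then (D.1) is at most $4^{-k}(1+C_3r^2)^m$.

**Step 4: Distance for the whole sample.** The covariates have the same law under both priors. Given the covariates, the blocks of responses at different design points are independent under each mixture, and each block size is marginally binomial$(n,1/M)$. The total variation distance between the two mixtures is thus at most

$$M4^{-k}\Big(1+\frac{C_3r^2}M\Big)^n\le M4^{-k}e^{2k/3}\le M2^{-k}\le\frac14.$$

The vector $E(W)$ is common to all these laws, and $d_P(\hat\beta)\ge|E(W)^T\hat\beta-\mu_e|$ under $\Pi_e$. The average of the two Bayes risks is therefore at least

$$\tfrac12|\mu_0-\mu_1|\,(1-\tfrac14)=\tfrac34\omega\ge c\rho h^2.\qquad∎$$

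### D.2 An upper bound for quantile learning

This part is a standard empirical covering argument; compare Rakhlin, Sridharan and Tsybakov (2017).

**Proposition 4.** *For $n\ge2$ and $1/n\le\delta\le1$,*

$$R_n^Q\le C\Big[\delta^2+\frac{\{\mathrm{fat}(\delta)+1\}\log^2n}n\Big].$$

*Proof.* Assume $\mathrm{fat}(\delta)<\infty$. We use the covering bound of Alon et al. (1997; see Anthony and Bartlett, 1999, Theorem 12.8) in the following form. The restrictions of $\mathcal Q$ to any set of at most $n$ points can be divided into at most $e^H$ groups of supremum-norm diameter at most $8\delta$. Here $H=C\{\mathrm{fat}(\delta)+1\}\log^2n\ge1$.

**Step 1: A finite class.** Put $m=\lfloor n/2\rfloor$. Choose greedily a maximal set $\mathcal G\subset\mathcal Q_0$ whose members are more than $8\delta$ apart in supremum norm on $X_1,\dots,X_m$. Then $|\mathcal G|\le e^H$, and some member of $\mathcal G$ is within $8\delta$ of $q$ on these points.

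Put $u=8(H+\log n)/m$. Let $\mathcal E$ be the event that some $g\in\mathcal Q_0$ is within $8\delta$ of $q$ on $X_1,\dots,X_m$ but has $P_X(|g-q|>24\delta)>u$. For such a $g$, Chebyshev's inequality shows that, with probability at least $1/2$, an independent sample of size $m$ contains at least $mu/2$ points with $|g-q|>24\delta$.

Group the class on the union of the two samples, and pick one representative from each group. The representative $g'$ of $g$ then has $|g'-q|>16\delta$ at no point of the first sample and at $mu/2$ or more points of the second. Now exchange the $i$-th points of the two samples independently with probability $1/2$. For a fixed representative, this configuration has probability at most $2^{-mu/2}$. Hence $\Pr(\mathcal E)\le2e^H2^{-mu/2}\le1/n$, and

$$E\min_{g\in\mathcal G}\|g-q\|^2\le(24\delta)^2+u+1/n. \tag{D.2}$$

**Step 2: Selection.** Condition on $\mathcal G$. Let $\hat q$ minimize, over $g\in\mathcal G$, the average of $Z_{g(X)}(Y)$ on the remaining observations. The variable $V_g=Z_{g(X)}(Y)-Z_{q(X)}(Y)$ is bounded and has mean $\Delta_P(g)$. By (4), $EV_g^2\le C\Delta_P(g)$.

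Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, the sample averages satisfy

$$|\bar V_g-\Delta_P(g)|\le\tfrac12\Delta_P(g)+C\{\log(2|\mathcal G|)+t\}/n\qquad\text{for all }g\in\mathcal G.$$

Using the minimality of $\bar V_{\hat q}$ and integrating over $t$, we obtain

$$E\,\Delta_P(\hat q)\le3\min_{g\in\mathcal G}\Delta_P(g)+C\log(2|\mathcal G|)/n. \tag{D.3}$$

Combining (D.2), (D.3) and (4) completes the proof. ∎

### D.3 Proof of Theorem 4.1

The class contains the constants in $I$ and takes values in $I$. Thus $\mathrm{fat}(\delta)\ge1$ for $\delta\le1/8$, and $\mathrm{fat}(\delta)=0$ for $\delta>1/8$. It follows that $\log n/\sqrt n\le\delta_n\le1/8$.

By definition, $\mathrm{fat}(2\delta_n)\log^2n<4n\delta_n^2$. Proposition 4 at scale $2\delta_n$ gives $R_n^Q\le C\delta_n^2$.

For the upper bound in (7), learn $q$ from $n$ observations, truncate the estimate to $I$, and apply Proposition 1 and (4) to the other $n$.

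For the lower bounds, choose $\delta\ge\delta_n/2$ with $\mathrm{fat}(\delta)\ge n\delta^2/\log^2n$. Apply Proposition 3 with sample size $2n$ and $M=\lceil n\delta^2/\log^2n\rceil$. This gives

$$R_{2n}^{ES}\ge c\,\frac{\delta_n^2}{\log^3n}\quad(L=\infty),\qquad R_{2n}^{ES}\ge c\Big(\frac{\delta_n^2}{\log^3n}\Big)^{3/2}\quad(L_0\le L<\infty).$$

Since $\delta_n^2\ge cR_n^Q$, only the term $n^{-1/2}$ in (7) remains. Take $Y$ independent of $X$, with density either $f_{3/8}$ or $f_{3/8}+\phi[\lambda]$, where $\rho=0$ and $\lambda$ is the constant $c/\sqrt n$. For small $c$, both laws lie in the model. Their ES values differ by $c/\sqrt n$, and their chi-squared divergence is at most $Cc^2/n$. Le Cam's two-point bound finishes the proof. ∎

### D.4 Proof of Proposition 2

**Step 1: Quantile learning.** Let $X$ be uniform. Draw the values $q(x)$ independently and uniformly from $\{1/4,1/2\}$, and use the densities $f_{q(x)}$ of Lemma A.3 with $\rho=0$. If $n\le M/2$, at least half of the points are unobserved. At each of them the expected squared error is at least $1/64$. Hence $R_n^Q\ge1/128$.

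**Step 2: ES regression.** Divide the sample into blocks of size $\lceil2\sqrt M\rceil+1$. We may assume there is at least one block, since the bound is otherwise trivial. The uniform distribution minimizes the probability of a repeated covariate value, so each block contains a repetition with probability at least $1-e^{-2}$.

Take the first repeated pair from each block that has one. The number $N$ of pairs is binomial with mean at least $cn/\sqrt M$. If $N=0$, return zero. Otherwise, write $(Y_i,Y_i')$ for the paired responses and define

$$\hat G(t)=\frac1N\sum_{i=1}^N\{Z_{1/4}(Y_i)-t\}\{Z_{1/2}(Y_i')-t\}.$$

Let $G(t)$ be its expectation given the covariates. The two factors in each term are conditionally independent. Their means are at least $\beta-t$ by (2), so $G(t)\ge(\beta-t)^2$ for $t\le\beta$. If $q$ takes values in $\{1/4,1/2\}$, one mean in each term vanishes at $t=\beta$, so $G(\beta)=0$.

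Consequently, both

$$b_1=\min_{t\in[0,1]}\{t+G(t)_+^{1/2}\}\qquad\text{and}\qquad b_2=\min_{a\in I}EZ_a(Y)$$

are at least $\beta$. The first equals $\beta$ when $q$ takes values in $\{1/4,1/2\}$, and the second equals $\beta$ when $q$ is constant. Hence $\beta=\min(b_1,b_2)$.

Estimate $\beta$ by the minimum of the two sample versions, truncated to $[0,1]$. Given the covariates, $E\sup_{t\in[0,1]}|\hat G(t)-G(t)|\le C_\tau N^{-1/2}$, so the mean error for $b_1$ is at most $C_\tau N^{-1/4}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the mean error for $b_2$ is at most $C_\tau n^{-1/2}$. Finally, a binomial variable satisfies $E(N+1)^{-1}\le1/EN$, so Jensen's inequality gives

$$E(N+1)^{-1/4}\le C(\sqrt M/n)^{1/4}.\qquad∎$$

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.

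Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Blum, A., Furst, M., Kearns, M. and Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

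Casacuberta, S., Dwork, C. and Vadhan, S. (2024). Complexity-theoretic implications of multicalibration. arXiv:2312.17223.

Chetverikov, D., Liu, Y. and Tsyvinski, A. (2022). Weighted-average quantile regression. Working paper.

Dimitriadis, T. and Bayer, S. (2019). A joint quantile and expected shortfall regression framework. *Electron. J. Statist.* 13.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. *STOC*.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106.

He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. *J. R. Statist. Soc. B* 85.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

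Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kothari, P. K. and Livni, R. (2018). Agnostic learning by refuting. *ITCS*; arXiv:1709.03871.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, Y., Zhang, S. and He, X. (2026). Expected shortfall regression via optimization. arXiv:2602.18865.

Noarov, G. and Roth, A. (2023). The statistical scope of multicalibration. *ICML*.

Olma, T. (2021). Nonparametric estimation of truncated conditional expectation functions. Working paper.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

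Rockafellar, R. T., Royset, J. O. and Miranda, S. I. (2014). Superquantile regression with applications to buffered reliability, uncertainty quantification, and conditional value-at-risk. *European J. Oper. Res.* 234.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Yao, A. C. (1982). Theory and applications of trapdoor functions. *FOCS*.
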